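# A Baillon–Haddad theorem for quasi co-coercive subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan, Liu and Gao showed that a locally Lipschitz function $f$ is quasi convex if its Clarke subdifferential is quasi co-coercive or partially relaxed strongly quasi monotone. We characterize both conditions on a bounded open convex subset of a real Banach space, assuming that the subgradients are bounded away from zero. The first condition holds if and only if the second holds and $f$ has a gradient which is Hölder continuous with exponent $1/2$. For Lipschitz $f$, the second holds if and only if the normalized subgradient multiplied by $e^{\rho f}$ is co-coercive for some $\rho>0$. If the gradient is Lipschitz continuous, both are equivalent to the convexity of $e^{\rho f}$ for some $\rho>0$. In this last result no Hölder exponent below $1$ can replace Lipschitz continuity.

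*Keywords:* Quasi co-coerciveness; Partially relaxed strong quasi monotonicity; Baillon–Haddad theorem; Convex transformable functions; Clarke subdifferential

## 1. Introduction

Co-coerciveness is a standard hypothesis in iterative methods for variational inequalities. For gradients it is explained by the theorem of Baillon and Haddad [1]: the gradient of a convex function is co-coercive exactly when it is Lipschitz continuous. Versions on open convex sets are given in [2,3]. Weaker conditions were studied by Zhu and Marcotte [4] and by Noor [5]. Fan, Liu and Gao [6] then considered two "quasi" variants, quasi co-coerciveness and partially relaxed strong quasi monotonicity. They proved that either one, imposed on the Clarke subdifferential, makes the function quasi convex [6, Theorem 6.5]. To our knowledge, it has not been asked which functions satisfy these conditions, or how the two are related.

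The answer involves Fenchel's problem [7] of deciding when an increasing transformation makes a quasi convex function convex. General criteria use the support functions of the sublevel sets [7–9]. For twice continuously differentiable functions on $R^n$ there are criteria in terms of the Hessian [7,8,10], and the exponential transformation leads to the $r$-convex functions of Avriel [11]. The answer also involves multiplying a mapping by a positive function. This operation underlies the equivalence of pseudo monotone operators in [12] and the integrability problem in [13].

Let $f$ be locally Lipschitz continuous on a bounded open convex subset of a Banach space, with subgradients bounded away from zero. Our main results are the following.

(a) The subdifferential is quasi co-coercive if and only if it is partially relaxed strongly quasi monotone and $f$ has a $1/2$-Hölder continuous gradient (Theorem 4.3).

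(b) For Lipschitz $f$, the subdifferential is partially relaxed strongly quasi monotone if and only if the normalized subgradient multiplied by $e^{\rho f}$ is co-coercive for some $\rho>0$ (Theorem 3.3).

(c) If $f$ has a Lipschitz continuous gradient, both conditions are equivalent to the convexity of $e^{\rho f}$ for some $\rho>0$ (Theorem 5.3).

Thus (a) is a Baillon–Haddad theorem in which the exponent $1$ becomes $1/2$. Statement (c) is a first order criterion for Fenchel's problem which needs neither second derivatives nor finite dimension.

Section 2 collects definitions and tools. Section 3 proves (b), together with a local version for mappings which need not be subdifferentials. Section 4 proves (a). Section 5 proves (c), finds an optimal bound for $\rho$, treats functions with minimum points, and shows that Hölder continuity does not suffice in (c).

## 2. Preliminaries

Throughout, $X$ is a real Banach space, $\|\cdot\|$ denotes the norms of both $X$ and $X^*$, and $B(x,r)$ is a closed ball. The set $K\subset X$ is non-empty, open and convex. Set-valued mappings from $K$ to $X^*$ have non-empty values. The function $f:K\to R$ is locally Lipschitz continuous, with Clarke directional derivative $f^0$ and Clarke subdifferential $\partial^c f$.

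**Definition 2.1** [6]. Let $\beta>0$. In the following conditions $x,y,z\in K$, $u\in T(x)$ and $v\in T(y)$ are arbitrary.

(i) $T$ is co-coercive with $\beta$ if $\langle u-v,x-y\rangle\ge\beta\|u-v\|^2$.

(ii) $T$ is quasi co-coercive with $\beta$ if
$$\langle v,x-y\rangle>0\quad\text{implies}\quad\langle u,x-y\rangle\ge\beta\|u-v\|^2 .$$

(iii) $T$ is partially relaxed strongly quasi monotone with $\beta$ if
$$\langle v,z-y\rangle>0\quad\text{implies}\quad\langle u,z-y\rangle\ge-\beta\|x-z\|^2 .$$

We say that (iii) holds *locally with $\beta$* if every point has an open convex neighborhood on which it holds with this same $\beta$. If $v\ne0$, a perturbation of $z$ shows that the conclusion of (iii) remains valid when $\langle v,z-y\rangle=0$.

**Definition 2.2** (cf. [14]). The function $f$ is weakly convex with $L\ge0$ if for all $x,y\in K$ and $t\in[0,1]$,
$$f\big(tx+(1-t)y\big)\le tf(x)+(1-t)f(y)+\tfrac L2\,t(1-t)\|x-y\|^2 .$$

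A function with an $L$-Lipschitz gradient is weakly convex with $L$. We shall often assume:

**(H)** $K$ is bounded, and there is $m>0$ such that $\|u\|\ge m$ for all $x\in K$ and $u\in\partial^c f(x)$.

By the next lemma, (H) holds on a small ball around any point $x$ with $0\notin\partial^c f(x)$.

**Lemma 2.1** [15, Chapter 2]. *The mapping $\partial^c f$ is locally bounded and has non-empty convex values. The support function of $\partial^c f(x)$ is $f^0(x;\cdot)$, and $f^0(x;h)$ is upper semi-continuous in $x$. For $x\neq y$ there are $z\in(x,y)$ and $w\in\partial^c f(z)$ with $f(x)-f(y)=\langle w,x-y\rangle$. If $f$ is continuously differentiable, then $\partial^c f=\{\nabla f\}$.*

**Lemma 2.2** (Alexandrov's theorem; see [16, Theorem 14.25]). *Let $F$ be weakly convex on an open convex subset of $R^n$. At almost every $y$, the function $F$ has a second order Taylor expansion with a symmetric Hessian $H$, and every element of $\partial^cF(y+k)$ equals $\nabla F(y)+Hk+o(\|k\|)$. The distributional Hessian of $F$ is the sum of the measure with density $H$ and a positive semidefinite singular measure.*

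**Lemma 2.3.** (i) *If $S:K\to X^*$ is co-coercive with $\gamma$, then it is partially relaxed strongly quasi monotone with $1/(4\gamma)$.*

(ii) *Let $S:K\to X^*$ be partially relaxed strongly quasi monotone with $\beta$. If every element of $T(x)$ has the form $\lambda S(x)$ with $0<\lambda\le\Lambda$, then $T$ has the same property with $\Lambda\beta$.*

**Proof.** As in [6, Proposition 6.1], with $\Delta=S(x)-S(y)$ we have
$$\langle\Delta,z-y\rangle\ge\gamma\|\Delta\|^2-\|\Delta\|\,\|x-z\|\ge-\|x-z\|^2/(4\gamma).$$
This gives (i). Assertion (ii) follows from the definition. □

The last lemma uses a subdivision argument like those in [3].

**Lemma 2.4.** *Let $S:[p,q]\to X^*$ and $\gamma,C,\varepsilon>0$. Suppose that*
$$\langle S(x)-S(y),x-y\rangle\ge\gamma\|S(x)-S(y)\|^2-C\|x-y\|^3$$
*for all $x,y\in[p,q]$ with $\|x-y\|<\varepsilon$. Then $\langle S(p)-S(q),p-q\rangle\ge\gamma\|S(p)-S(q)\|^2$.*

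**Proof.** Divide the segment into $n$ equal parts, with $n$ large, and let $\Delta_i$ be the increments of $S$. Adding the inequalities and multiplying by $n$ gives
$$\langle S(p)-S(q),p-q\rangle\ge\gamma n\sum_i\|\Delta_i\|^2-\frac Cn\|p-q\|^3 .$$
Since $n\sum_i\|\Delta_i\|^2\ge\|S(p)-S(q)\|^2$, it remains to let $n\to\infty$. □

## 3. Partially relaxed strong quasi monotonicity and co-coerciveness

This section is concerned with converses of Lemma 2.3. We first reduce the three-point condition to an inequality for two points.

**Lemma 3.1.** *Let $T$ be partially relaxed strongly quasi monotone on $K$ with $\beta$, and let all its values have norm at least $m>0$. Put $\kappa=\beta/m$. Then $N(x)=u/\|u\|$ does not depend on the choice of $u\in T(x)$. If $B(y,6\|x-y\|)\subset K$, then, with*
$$d=x-y,\qquad \Delta N=N(x)-N(y),\qquad s=\langle N(y),d\rangle,$$
*one has*
$$\|\Delta N\|\le8\kappa\|d\|,\qquad \langle\Delta N,d\rangle\ge\frac{\|\Delta N\|^2}{32\kappa}-2\kappa s^2 . \tag{3.1}$$

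**Proof.** Let $u\in T(x)$, $v\in T(y)$ and $\Phi(w)=\langle u,w\rangle+\beta\|w-d\|^2$. We claim that $\Phi(w)\ge0$ for every $w\in X$ with $\langle v,w\rangle\ge0$.

If $d=0$, apply Definition 2.1(iii) to $z=y+tw$ and let $t\downarrow0$ to get $\langle u,w\rangle\ge0$. Let $d\ne0$. For $\|w\|\le6\|d\|$, take $z=y+w$. For $\|w\|>6\|d\|$, take $z=y+\|d\|w/\|w\|$. This gives $\langle u,w\rangle\ge-4\beta\|d\|\|w\|$, while $\|w-d\|^2\ge\frac{25}{36}\|w\|^2\ge4\|d\|\|w\|$. The claim follows.

The function $\Phi$ is convex and continuous, and $v\neq0$. By the Lagrange multiplier theorem there is $\lambda\ge0$ with $\Phi(w)\ge\lambda\langle v,w\rangle$ for all $w\in X$. Writing $w=d+k$ and minimizing over $k$, we obtain
$$\langle u-\lambda v,d\rangle\ge\|u-\lambda v\|^2/(4\beta).$$
For $x=y$ this gives $u=\lambda v$, so $N$ is well defined.

In general, write $E=(u-\lambda v)/\|u\|=N(x)-\mu N(y)$, where $\mu\ge0$. Then $\langle E,d\rangle\ge\|E\|^2/(4\kappa)$, and so $\|E\|\le4\kappa\|d\|$. Also $|1-\mu|\le\|E\|$ and $\Delta N=E+(\mu-1)N(y)$. Hence $\|\Delta N\|\le2\|E\|$ and
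$$\langle\Delta N,d\rangle\ge\frac{\|E\|^2}{4\kappa}-\|E\|\,|s|\ge\frac{\|E\|^2}{8\kappa}-2\kappa s^2 .$$
These estimates prove (3.1). □

The term $-2\kappa s^2$ can be compensated by a multiplier which increases in the direction indicated by $N$. On small sets such a multiplier can be built from $N$ itself.

**Theorem 3.2.** *Under the assumptions of Lemma 3.1, suppose that $K\subset B(x_0,1/(32\kappa))$. Then*
$$S(x)=\big(1+4\kappa\langle N(x),x-x_0\rangle\big)N(x)$$
*is co-coercive on $K$ with $1/(100\kappa)$, and the factor in front of $N(x)$ lies in $[7/8,9/8]$.*

*Consequently, let $T$ be any set-valued mapping which is bounded and bounded away from zero near $x_0$. Then $T$ is partially relaxed strongly quasi monotone near $x_0$ if and only if, near $x_0$, its values are positive multiples of those of a co-coercive mapping $S$ with $S(x_0)\ne0$.*

**Proof.** Denote the factor by $\lambda(x)$. Its bounds are immediate. For $x,y$ as in Lemma 3.1,
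$$\Delta S:=S(x)-S(y)=\lambda(x)\Delta N+4\kappa\big(s+\langle\Delta N,x-x_0\rangle\big)N(y).$$
Therefore $\|\Delta S\|\le\frac54\|\Delta N\|+4\kappa|s|$. By (3.1),
$$\langle\Delta S,d\rangle\ge\frac{7\|\Delta N\|^2}{256\kappa}+\frac74\kappa s^2-\frac18|s|\,\|\Delta N\|\ge\frac{5\|\Delta N\|^2}{256\kappa}+\frac54\kappa s^2 .$$
The Cauchy–Schwarz inequality gives $\|\Delta S\|^2\le(80+64/5)\kappa\langle\Delta S,d\rangle$. This holds for all sufficiently close points of any compact segment in $K$, so Lemma 2.4 proves the first assertion.

The first assertion gives the only if part of the second. For the if part, note that a co-coercive mapping is Lipschitz continuous. The multipliers are thus bounded near $x_0$, and Lemma 2.3 applies. □

For a subdifferential the function itself supplies a multiplier, and the set no longer has to be small.

**Theorem 3.3.** *Assume* (H), *and let $f$ be Lipschitz continuous on $K$. The following are equivalent:*

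(i) *$\partial^c f$ is partially relaxed strongly quasi monotone on $K$;*

(ii) *it has this property locally with some $\beta>0$;*

(iii) *$N(x)=u/\|u\|$ does not depend on $u\in\partial^c f(x)$, and $e^{\rho f}N$ is co-coercive on $K$ for some $\rho>0$.*

*Under* (ii) *one may take $\rho=4\beta/m^2$.*

**Proof.** Clearly (i) implies (ii). Since $f$ and $\partial^c f$ are bounded, (iii) implies (i) by Lemma 2.3.

Assume (ii), and let $M$ be a Lipschitz constant of $f$. Put $\kappa=\beta/m$, $\rho=4\beta/m^2$ and $S=e^{\rho f}N$. Fix a compact segment in $K$. By compactness, (3.1) holds for all sufficiently close points $x,y$ of this segment.

By Lemma 2.1 and the first inequality in (3.1), there is a subgradient $w$ at a point between $x$ and $y$ such that
$$f(x)-f(y)=\langle w,d\rangle=\|w\|s+O(\|d\|^2).$$
Set $A=\rho\|w\|$, so that $4\kappa\le A\le\rho M$. Then
$$\Delta S=e^{\rho f(x)}\big[\Delta N+\big(1-e^{-\rho(f(x)-f(y))}\big)N(y)\big]=e^{\rho f(x)}\big[\Delta N+AsN(y)\big]+O(\|d\|^2).$$
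Let $Q=\|\Delta N\|^2/(32\kappa)+As^2/2$. From (3.1) we get
$$\langle\Delta S,d\rangle\ge e^{\rho f(x)}Q-O(\|d\|^3).$$
By the Cauchy–Schwarz inequality, $(\|\Delta N\|+A|s|)^2\le(32\kappa+2A)Q\le10\rho MQ$. Hence
$$\|\Delta S\|^2\le10\rho Me^{2\rho f(x)}Q+O(\|d\|^3).$$
Lemma 2.4 now shows that $S$ is co-coercive with $e^{-\rho\sup f}/(10\rho M)$. □

## 4. Quasi co-coerciveness and Hölder continuity

We now turn to quasi co-coerciveness. The first two results do not use (H).

**Proposition 4.1.** *Let $\partial^c f$ be quasi co-coercive on $K$ with $\beta$. Then $f$ is continuously differentiable, and $T=\nabla f$ satisfies, for all $x,y\in K$,*
$$\langle T(y),x-y\rangle\ge0\quad\text{implies}\quad\langle T(x),x-y\rangle\ge\beta\|T(x)-T(y)\|^2, \tag{4.1}$$
$$f(x)=f(y)\quad\text{implies}\quad\langle T(x)-T(y),x-y\rangle\ge\beta\|T(x)-T(y)\|^2, \tag{4.2}$$
$$\beta\|T(x)-T(y)\|^2\le\big(\|T(x)\|+\|T(y)\|\big)\|x-y\|. \tag{4.3}$$
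*If $K$ is bounded, then $T$ is bounded and $1/2$-Hölder continuous on $K$.*

**Proof.** Write $T=\partial^c f$. Suppose that $T(y)$ has more than one element. Being convex, it contains $v_1\ne v_2$ with $\langle v_i,h\rangle>0$, $i=1,2$, for some $h$. For $u_t\in T(y+th)$ we have
$$\beta\|u_t-v_i\|^2\le t\langle u_t,h\rangle\to0\quad\text{as }t\downarrow0,$$
which is impossible. So $T$ is single-valued. Applying Lemma 2.1 to $h$ and $-h$, we see that $\langle T(\cdot),h\rangle$ is continuous for every $h$. Thus $T$ is locally bounded and norm-to-weak\* continuous.

If $T(y)\ne0$, we obtain (4.1) by approximating $x$ with points $x_n$ such that $\langle T(y),x_n-y\rangle>0$ and using the weak\* lower semi-continuity of the norm.

Let $T(y)=0$. We may assume that $T(x)\neq0$. If $\langle T(x),y-x\rangle\ge0$, the case already proved would give $0\ge\beta\|T(x)\|^2$. Hence $\langle T(x),x-y\rangle>0$. Let $y'$ be the zero of $\langle T(\cdot),x-y\rangle$ on $[y,x]$ which is nearest to $x$. Then $T(y')=0$, since otherwise the case already proved would give $0=\langle T(y),y-y'\rangle\ge\beta\|T(y')\|^2$. For $y_n\in(y',x)$ tending to $y'$,
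$$\langle T(x),x-y\rangle\ge\langle T(x),x-y_n\rangle\ge\beta\|T(x)-T(y_n)\|^2 .$$
Passing to the lower limit completes the proof of (4.1).

Next let $d=x-y\neq 0$, and suppose that $\langle T(w),d\rangle=0$ for some $w=x-\theta d$ with $\theta\in[0,1]$. If $0<\theta<1$, we apply (4.1) twice, with $w$ in the role of $y$, and get
$$\langle T(x)-T(y),d\rangle\ge\frac\beta\theta\|T(x)-T(w)\|^2+\frac\beta{1-\theta}\|T(y)-T(w)\|^2\ge\beta\|T(x)-T(y)\|^2 .$$
For $\theta\in\{0,1\}$ the same conclusion follows from one application of (4.1). This gives (4.3) for such pairs. It also gives (4.2), by the mean value theorem.

If there is no such $w$, then $\langle T(\cdot),d\rangle$ has constant sign on $[x,y]$. In this case (4.3) follows from (4.1), after exchanging $x$ and $y$ if necessary.

By (4.3), $T$ is norm continuous, and the mean value theorem shows that $T=\nabla f$. If $K$ is bounded, (4.3) with $y$ fixed bounds $\|T(x)\|$, and the Hölder estimate follows. □

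In particular $f$ is pseudo convex, and $\nabla f$ has the pseudo Dunn property of [4]. The next result is an analogue of [6, Proposition 6.1] for the quasi notions. It depends on $T$ being a gradient; see Example 5.1.

**Proposition 4.2.** *Let $\partial^c f$ be quasi co-coercive with $\beta$, let $\nabla f(x_0)\ne0$, and let $\beta'>1/(4\beta)$. Then $\nabla f$ is partially relaxed strongly quasi monotone with $\beta'$ on a neighborhood of $x_0$.*

**Proof.** Write $T=\nabla f$, and fix $\theta\in(0,1)$ with $(1+\theta)^3\le4\beta\beta'$. Choose a unit vector $e$, a number $a>0$ and a ball $B(x_0,R)\subset K$ on which $T$ is bounded and
$$a\le\langle T(\cdot),e\rangle\le(1+\theta)a .$$
Put $r=\min\{R/2,\beta a\theta/2\}$. Let $x,y,z\in B(x_0,r)$ with $\langle T(y),z-y\rangle>0$. By continuity we may assume that $\ell=\|x-z\|>0$. Set $d=x-y$, $w=z-y$ and $p_\sigma=y+\sigma d$ for $\sigma\in[0,1]$.

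For small $\varepsilon>0$, define $c(\sigma)$ by
$$f(q_\sigma)=f(p_\sigma),\qquad q_\sigma=p_\sigma+\varepsilon w_\sigma,\qquad w_\sigma=w-c(\sigma)e .$$
Since $\langle T(\cdot),e\rangle\ge a$, this equation has a unique solution with $q_\sigma\in B(x_0,R)$, and the solution is bounded independently of $\varepsilon$ and $\sigma$. It is continuously differentiable in $\sigma$ by the implicit function theorem. Moreover $c(0)>0$, because $f(y+\varepsilon w)>f(y)$.

Put $\Delta=T(q_\sigma)-T(p_\sigma)$. Differentiating the equation and using (4.2), we find
$$\varepsilon c'\langle T(q_\sigma),e\rangle=\langle\Delta,w_\sigma\rangle+\langle\Delta,d-w_\sigma\rangle\ge\frac\beta\varepsilon\|\Delta\|^2-\|\Delta\|(\ell+|c|)\ge-\frac{\varepsilon(\ell+|c|)^2}{4\beta}.$$
Hence $c'\ge-(\ell+|c|)^2/(4\beta a)$.

Let $k=(1+\theta)^2\ell^2/(4\beta a)$. Our choice of $r$ gives $k\le\theta\ell$, so $c'\ge-k$ wherever $-k\le c\le0$. As $c(0)>0$, it follows that $c(1)\ge-k$.

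Finally, $f(q_1)=f(x)$ gives $\langle T(\xi),w_1\rangle=0$ for some $\xi\in[x,q_1]$. Thus
$$\langle T(\xi),w\rangle=c(1)\langle T(\xi),e\rangle\ge-k(1+\theta)a\ge-\beta'\ell^2 .$$
Letting $\varepsilon\downarrow0$, we obtain $\langle T(x),z-y\rangle\ge-\beta'\|x-z\|^2$. □

We can now prove the main result.

**Theorem 4.3.** *Assume* (H). *Then $\partial^c f$ is quasi co-coercive on $K$ if and only if it is partially relaxed strongly quasi monotone on $K$ and $f$ is differentiable with a $1/2$-Hölder continuous gradient on $K$.*

**Proof.** The only if part follows from Propositions 4.1 and 4.2 and Theorem 3.3.

For the if part, write $T=\nabla f$. This mapping is bounded, so Theorem 3.3 applies. It gives $T=\lambda S$, where $S$ is co-coercive with some $\gamma>0$ and $\lambda=\|T\|e^{-\rho f}$. The function $\lambda$ is $1/2$-Hölder continuous and lies between two positive constants. Let $D$ be the diameter of $K$. The constants below depend only on $f$ and $K$.

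Let $d=x-y$ and $\langle T(y),d\rangle>0$. Put
$$p_\sigma=y+\sigma d,\qquad a(\sigma)=\langle S(p_\sigma),d\rangle,\qquad\varepsilon=\sqrt{a(1)} .$$
The function $a$ is positive and non-decreasing on $[0,1]$. Since $\langle T(x),d\rangle=\lambda(x)\varepsilon^2$, it suffices to show that
$$\|T(x)-T(y)\|=O(\varepsilon). \tag{4.4}$$
We may assume that $\varepsilon<1/2$, because $T$ is bounded.

Fix $c\in K$, and let $q_\sigma=p_\sigma+\varepsilon^2(c-p_\sigma)\in K$. We evaluate in two ways the quantity
$$J=f(q_1)-f(x)-f(q_0)+f(y).$$
First, the Hölder condition and $\langle T(y),d\rangle=O(\varepsilon^2)$ give
$$J=\varepsilon^2\big(\langle T(x),c-x\rangle-\langle T(y),c-y\rangle\big)+O(\varepsilon^3)=\varepsilon^2\langle T(x)-T(y),c-x\rangle+O(\varepsilon^3). \tag{4.5}$$
Second, put $b(\sigma)=\langle S(q_\sigma),d\rangle$ and integrate along the two segments:
$$J=\int_0^1(1-\varepsilon^2)\lambda(q_\sigma)\big(b(\sigma)-a(\sigma)\big)\,d\sigma+\int_0^1\big[(1-\varepsilon^2)\lambda(q_\sigma)-\lambda(p_\sigma)\big]a(\sigma)\,d\sigma .$$
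In the last integral the bracket is $O(\varepsilon)$ and $0<a\le\varepsilon^2$. Hence this integral is $O(\varepsilon^3)$.

To estimate the other one, let $\varepsilon\le\sigma\le1-\varepsilon$ and $\Delta_\pm=S(q_\sigma)-S(p_{\sigma\pm\varepsilon})$. Co-coerciveness gives
$$\gamma\|\Delta_\pm\|^2\le\varepsilon^2D\|\Delta_\pm\|\mp\varepsilon\langle\Delta_\pm,d\rangle ,$$
and so $\pm\langle\Delta_\pm,d\rangle\le\varepsilon^3D^2/(4\gamma)$. In other words,
$$a(\sigma-\varepsilon)-O(\varepsilon^3)\le b(\sigma)\le a(\sigma+\varepsilon)+O(\varepsilon^3).$$
As $a$ is non-decreasing,
$$\int_\varepsilon^{1-\varepsilon}|b-a|\,d\sigma\le\int_\varepsilon^{1-\varepsilon}\big(a(\sigma+\varepsilon)-a(\sigma-\varepsilon)\big)\,d\sigma+O(\varepsilon^3)\le2\varepsilon a(1)+O(\varepsilon^3)=O(\varepsilon^3).$$
On the two remaining intervals of length $\varepsilon$, the Lipschitz continuity of $S$ gives $|b-a|\le\varepsilon^2D^2/\gamma$. Thus $J=O(\varepsilon^3)$.

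Comparing with (4.5), we get $\langle T(x)-T(y),c-x\rangle=O(\varepsilon)$ uniformly in $c\in K$. Since $K$ contains a ball, (4.4) follows. □

**Remark 4.1.** (i) On $K=(-1,1)$, let $f(x)=2x+|x|^{1+\alpha}/(1+\alpha)$ with $0\le\alpha\le1$. All subgradients are at least $1$, so $\partial^c f$ is partially relaxed strongly quasi monotone. By Theorem 4.3 it is quasi co-coercive exactly when $\alpha\ge1/2$. Hence the exponent $1/2$ cannot be changed.

(ii) The lower bound in (H) cannot be omitted. The derivative of $x^3$ on $(-1,1)$ is Lipschitz continuous and partially relaxed strongly quasi monotone, but it is not quasi co-coercive.

## 5. Quasi co-coerciveness and convexity

This section relates the two conditions to the convexity of an increasing transformation of $f$. In the next proof, the passage from mixed second derivatives to convexity is the classical one in Fenchel's problem [7,10]. The three-point inequality supplies the required bound on those derivatives.

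**Proposition 5.1.** *Let $f$ be weakly convex on $K$ with $L$, and let all its subgradients have norm at least $m>0$. If $\partial^c f$ is partially relaxed strongly quasi monotone locally with $\beta$, then $e^{\rho f}$ is convex for $\rho=(4\beta+L)/m^2$.*

**Proof.** By passing to the limit, it suffices to treat $\rho>(4\beta+L)/m^2$. Choose $\theta\in(0,1)$ with $\rho\theta^2m^2\ge4\beta+L$, and fix $x_0\in K$ and $h\in X$.

By Lemma 3.1, the direction $N$ of the subgradients is continuous. So there are a unit vector $e$ and a small open ball $V$ around $x_0$ on which Definition 2.1(iii) holds with $\beta$ and every subgradient $u$ satisfies $\langle u,e\rangle\ge\theta m$.

Let $F$ be the restriction of $f$ to $V\cap(x_0+\operatorname{span}\{h,e\})$. Since $F^0\le f^0$ in the directions of this span, the Hahn–Banach theorem shows that every subgradient of $F$ is the restriction of a subgradient of $f$.

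Let $y$ be a point as in Lemma 2.2, and regard the Hessian $H$ of $F$ at $y$ as a bilinear form. Write
$$h=\tau+\sigma e,\qquad\sigma=\frac{\langle\nabla F(y),h\rangle}{\langle\nabla F(y),e\rangle},$$
so that $\langle\nabla F(y),\tau\rangle=0$. Apply Definition 2.1(iii) to $x=y+t(\tau+2\sigma e)$ and $z=y+t\tau$. Dividing by $t^2$ and letting $t\downarrow0$, we get
$$H(\tau,\tau)+2\sigma H(e,\tau)\ge-4\beta\sigma^2 .$$
Weak convexity gives $H(e,e)\ge-L$. Since $H$ is symmetric,
$$H(h,h)\ge-(4\beta+L)\sigma^2\ge-\rho\langle\nabla F(y),h\rangle^2 .$$

Thus the second derivative of $e^{\rho F}$ in the direction $h$ is non-negative almost everywhere. The function $e^{\rho F}$ is weakly convex, so by Lemma 2.2 this derivative is also non-negative as a distribution. Therefore $t\mapsto e^{\rho f(x_0+th)}$ is convex near $t=0$. As $x_0$ and $h$ are arbitrary, $e^{\rho f}$ is convex. □

**Theorem 5.2.** *Assume* (H), *and let $f$ be Lipschitz continuous. Let $\partial^c f$ be quasi co-coercive or partially relaxed strongly quasi monotone with $\beta$. Then $e^{\rho f}$ is convex for some $\rho>0$ if and only if $f$ is weakly convex. If $f$ is weakly convex with $L$, one may take, respectively,*
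$$\rho=\frac{L+1/\beta}{m^2}\qquad\text{or}\qquad\rho=\frac{L+4\beta}{m^2}. \tag{5.1}$$

**Proof.** The if part and (5.1) follow from Propositions 4.2 and 5.1, on letting $\beta'\downarrow1/(4\beta)$ in the first case.

Conversely, let $g=e^{\rho f}$ be convex, and let $M$ be a Lipschitz constant of $f$. Along any line with unit speed,
$$f''=g''/(\rho g)-\rho(f')^2\ge-\rho M^2$$
in the sense of distributions. So $f$ is weakly convex. □

**Theorem 5.3.** *Assume* (H), *and let $f$ have a Lipschitz continuous gradient on $K$. The following are equivalent:*

(i) *$\nabla f$ is quasi co-coercive on $K$;*

(ii) *$\nabla f$ is partially relaxed strongly quasi monotone on $K$;*

(iii) *$e^{\rho f}$ is convex on $K$ for some $\rho>0$.*

**Proof.** Theorem 4.3 shows that (i) and (ii) are equivalent, and Theorem 5.2 shows that they imply (iii).

Assume (iii). Since $K$ is bounded, $g=e^{\rho f}$ has a Lipschitz continuous gradient, say with constant $L_1>0$. For $x,y,z\in K$ we have
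$$\langle\nabla g(x),z-x\rangle\ge g(z)-g(x)-\tfrac{L_1}2\|x-z\|^2,\qquad\langle\nabla g(x),x-y\rangle\ge g(x)-g(y),$$
and $g(z)-g(y)\ge\langle\nabla g(y),z-y\rangle$. Together these give the usual three-point inequality
$$\langle\nabla g(x)-\nabla g(y),z-y\rangle\ge-\tfrac{L_1}2\|x-z\|^2 . \tag{5.2}$$
Since $\nabla f=\nabla g/(\rho g)$, Lemma 2.3(ii) yields (ii). □

For quasi co-coercive subdifferentials the lower bound in (H) can be removed, at the price of a different transformation.

**Theorem 5.4.** *Let $K$ be bounded, let $f$ be weakly convex, and let $\partial^c f$ be quasi co-coercive on $K$. Then $t_0=\inf_Kf$ is finite. For all sufficiently large $A$, the function*
$$g=\exp\big(-A(f-t_0)^{-3}\big),$$
*taken to be $0$ where $f=t_0$, is convex. If $\nabla f$ is Lipschitz continuous on $K$, so is $\nabla g$.*

**Proof.** By Proposition 4.1, $f$ is continuously differentiable and bounded. Let $D$ be the diameter of $K$, and let $s=f(x)-t_0>0$. Choose $y_0$ with $f(x)-f(y_0)\ge s/2$. The mean value theorem gives $y\in(y_0,x)$ with
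$$\langle\nabla f(y),x-y\rangle>0,\qquad\|\nabla f(y)\|\ge s/(2D).$$
Hence $D\|\nabla f(x)\|\ge\beta\|\nabla f(x)-\nabla f(y)\|^2$. So either $\|\nabla f(x)\|\ge\|\nabla f(y)\|/2$ or $\|\nabla f(x)\|\ge\beta\|\nabla f(y)\|^2/(4D)$. As $s$ is bounded, there is $c>0$, independent of $x$, with $\|\nabla f(x)\|\ge cs^2$.

Apply Propositions 4.2 and 5.1 on a small ball around $x$. We find that $e^{\rho f}$ is convex near $x$ for $\rho=Cs^{-4}$, where $C>0$ does not depend on $x$.

The function $\psi(s)=\exp(-As^{-3})$ satisfies
$$\psi''/\psi'=3As^{-4}-4s^{-1}>Cs^{-4}$$
for $0<s\le\sup f-t_0$ when $A$ is large. So, near $x$, the function $g$ is an increasing convex function of $e^{\rho f}$. Thus $g$ is locally convex on $\{g>0\}$.

On any segment, the derivative of $g$ is continuous, is non-decreasing on each component of $\{g>0\}$, and vanishes on $\{g=0\}$. It is therefore non-decreasing, and $g$ is convex. The last assertion holds because $\psi$, extended by zero, is smooth. □

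**Corollary 5.5.** *Let $K$ be bounded. A function on $K$ is a strictly increasing transformation of a convex function with Lipschitz continuous gradient if and only if it is a strictly increasing transformation of a function whose gradient is Lipschitz continuous and quasi co-coercive.*

**Proof.** The if part is Theorem 5.4. Conversely, let $g$ be convex with an $L_1$-Lipschitz gradient. For close points $x,y$ of a compact segment, optimize (5.2) over $z\in B(x,\|x-y\|)$. This gives
$$\langle\nabla g(x)-\nabla g(y),x-y\rangle\ge\|\nabla g(x)-\nabla g(y)\|^2/(2L_1).$$
By Lemma 2.4, $\nabla g$ is co-coercive, and hence quasi co-coercive. □

We finish with three examples in the Euclidean plane. The first shows that smoothness and pseudo convexity imply neither of the two conditions, and that Proposition 4.2 fails for general mappings.

**Example 5.1.** Let $K=(1,2)\times(-1,1)$ and $f(x)=x_2/x_1$. This function is pseudo convex, satisfies (H) and has a Lipschitz continuous gradient. The function $g=e^{\rho f}$ is homogeneous of degree zero, so its Hessian satisfies $Hx=-\nabla g\ne0$ and $\langle Hx,x\rangle=0$. Thus $g$ is not convex on any open set. By Theorem 5.3, $\nabla f$ satisfies neither condition on any open convex subset of $K$.

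Now let $T(x)=x_1\nabla f(x)=(-f(x),1)$. Then
$$\langle T(y),x-y\rangle=x_1\big(f(x)-f(y)\big),\qquad\langle T(x),x-y\rangle=y_1\big(f(x)-f(y)\big).$$
Since $|f|<1$, the mapping $T$ is quasi co-coercive with $1/2$. By Lemma 2.3(ii), it is not partially relaxed strongly quasi monotone on any open convex subset of $K$.

**Example 5.2.** The first value of $\rho$ in (5.1) cannot be multiplied by a universal factor smaller than $1$. Fix $\beta,\ell>0$ and $\theta\in(0,1)$. Let $b^2=\theta a/\beta$, where $a>0$ is so small that $a>\beta(a^2+b^2)$. Put
$$f(x)=x_2+\tfrac12\langle Hx,x\rangle,\qquad H=\begin{pmatrix}a&b\\b&-\ell\end{pmatrix}.$$
The form $Q(d)=\langle Hd,d\rangle-\beta\|Hd\|^2$ is non-negative on some cone $|d_2|\le c\|d\|$ with $c>0$.

On a small disc around $0$, let $d=x-y$ and $\langle\nabla f(y),d\rangle>0$. Then either $d$ belongs to this cone or $\langle\nabla f(y),d\rangle\ge c\|d\|/2$. In both cases
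$$\langle\nabla f(x),d\rangle-\beta\|\nabla f(x)-\nabla f(y)\|^2=\langle\nabla f(y),d\rangle+Q(d)\ge0 ,$$
so $\nabla f$ is quasi co-coercive with $\beta$.

Convexity of $e^{\rho f}$ requires, at the origin, $\rho\ge\ell+b^2/a=\ell+\theta/\beta$. As $a\to0$ and the disc shrinks, the best constants $L$ and $m$ tend to $\ell$ and $1$. It remains to let $\theta\to1$.

**Example 5.3.** There is a function satisfying (H) on a disc, whose gradient is quasi co-coercive and Hölder continuous with every exponent below $1$, but which no strictly increasing transformation makes convex on any smaller disc.

Let $W(t)=\sum_{k\ge1}2^{-k}\cos(2^kt)$ and $w(t)=\int_0^tW$. The function $W$ is Hölder continuous with every exponent below $1$, and it is nowhere differentiable [17]. Near the origin, define $t=f(\xi,\eta)$ by
$$\eta=t-\xi^2+\xi w(t).$$
Then
$$\nabla f=\frac{G}{1+\xi W(f)},\qquad G=\big(2\xi-w(f),\,1\big),$$
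so $\nabla f$ has the stated regularity.

The mapping $(1+\eta)G$ is continuously differentiable. Its Jacobian at the origin is $\begin{pmatrix}2&-1\\0&1\end{pmatrix}$, whose symmetric part is positive definite. On a small disc this mapping is strongly monotone and Lipschitz continuous, hence co-coercive. By Lemma 2.3 and Theorem 4.3, $\nabla f$ is quasi co-coercive there.

Suppose that $g=\varphi\circ f$ is convex on some smaller disc, with $\varphi$ strictly increasing. Choose $\xi_1\ne\xi_2$ and an interval of values of $t$ such that the points $(\xi_i,\eta_i(t))$ lie in that disc, where $\eta_i(t)=t-\xi_i^2+\xi_iw(t)$. The functions $g_i=g(\xi_i,\cdot)$ have positive non-decreasing right derivatives $g_i'$. Differentiating $g_1(\eta_1(t))=g_2(\eta_2(t))$ from the right gives
$$\frac{1+\xi_1W(t)}{1+\xi_2W(t)}=\frac{g_2'(\eta_2(t))}{g_1'(\eta_1(t))}.$$
The right side is a quotient of positive monotone functions, so it is differentiable almost everywhere. Since $\xi_1\ne\xi_2$, the same is then true of $W$ on this interval, a contradiction.

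Hence Lipschitz continuity of the gradient in Theorem 5.3 cannot be weakened to Hölder continuity with any exponent below $1$.

## References

[1] J.-B. Baillon, G. Haddad, Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones, Israel J. Math. 26 (1977) 137–150.

[2] P. Pérez-Aros, E. Vilches, An enhanced Baillon–Haddad theorem for convex functions defined on convex sets, Appl. Math. Optim. 83 (2021) 2241–2252.

[3] D. Wachsmuth, G. Wachsmuth, A simple proof of the Baillon–Haddad theorem on open subsets of Hilbert spaces, arXiv:2204.00282, 2022.

[4] D. Zhu, P. Marcotte, New classes of generalized monotonicity, J. Optim. Theory Appl. 87 (1995) 457–471.

[5] M.A. Noor, Some predictor–corrector algorithms for multivalued variational inequalities, J. Optim. Theory Appl. 108 (2001) 659–671.

[6] L. Fan, S. Liu, S. Gao, Generalized monotonicity and convexity of non-differentiable functions, J. Math. Anal. Appl. 279 (2003) 276–289.

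[7] W. Fenchel, Convex Cones, Sets, and Functions, Lecture notes, Princeton University, 1953.

[8] Y. Kannai, Concavifiability and constructions of concave utility functions, J. Math. Econom. 4 (1977) 1–56.

[9] J.-P. Crouzeix, Conditions for convexity of quasiconvex functions, Math. Oper. Res. 5 (1980) 120–125.

[10] S. Schaible, I. Zang, On the convexifiability of pseudoconvex $C^2$-functions, Math. Programming 19 (1980) 289–299.

[11] M. Avriel, $r$-convex functions, Math. Programming 2 (1972) 309–323.

[12] N. Hadjisavvas, Continuity and maximality properties of pseudomonotone operators, J. Convex Anal. 10 (2003) 465–475.

[13] J.-P. Crouzeix, T. Rapcsák, Integrability of pseudomonotone differentiable maps and the revealed preference problem, J. Convex Anal. 12 (2005) 431–446.

[14] J.-P. Vial, Strong and weak convexity of sets and functions, Math. Oper. Res. 8 (1983) 231–259.

[15] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

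[16] C. Villani, Optimal Transport: Old and New, Springer, Berlin, 2009.

[17] G.H. Hardy, Weierstrass's non-differentiable function, Trans. Amer. Math. Soc. 17 (1916) 301–325.
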